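\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage[T1]{fontenc}\usepackage{lmodern}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{natbib}\usepackage[hidelinks]{hyperref}\usepackage{enumitem}

\newtheorem{theorem}{Theorem}\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}\newtheorem{definition}[theorem]{Definition}
\newcommand{\doop}{\mathrm{do}}\newcommand{\Sel}{\mathsf{Sel}}
\newcommand{\pa}{\mathrm{pa}}\newcommand{\Id}{\mathrm{Id}}
\newcommand{\cS}{\mathcal S}\newcommand{\cT}{\mathcal T}
\newcommand{\cD}{\mathcal D}\newcommand{\cF}{\mathcal F}

\title{Validating Equilibrium Causal Twins:\\ A Direct Proof without Mechanism Recovery}
\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{document}\maketitle

\begin{abstract}
A digital twin of a feedback system is tested against experiments and then used to answer counterfactual
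questions. The validation theorem of Dadgostari and Nazemi states when the test guarantees the answer. Their
proof recovers interventional kernels, converts factual values into noise ranks, and compares the selected
equilibria. We show that these steps can be omitted, because the design hypothesis gives the conclusion
directly. The theorem's linear clauses follow from two affine identities, and its negative clauses from four
explicit examples. We also show that the omitted steps fail at the stated generality. A sufficient design need
not identify the kernels, and under feedback equal kernels need not give equal counterfactuals when the
mechanisms have jumps. One-sided continuity at the nodes on cycles repairs the second step.
\end{abstract}

\section{Introduction}
Experiments reveal distributions, whereas a counterfactual concerns one unit in two situations. A twin can
therefore match every available experiment and still give a wrong counterfactual. For systems with feedback,
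\citet{DN2026twins} give conditions that exclude this outcome. Their Theorem~5, which we call the validation
theorem, is the first of their main results and the subject of this paper.

The original proof has four steps. A twin that passes the tests lies in the \emph{fibre}, the set of models with
the same experimental laws as the reference system. Constancy of the query on the fibre is then said to identify
the relevant interventional kernels. A quantile-abduction lemma, their Lemma~4, turns equal kernels into equal
counterfactuals. Finally, a residual-invariance test carries kernel equality to the regimes of the query. We
know of no other proof. Ours keeps only the first step.

The longer argument draws on work that identifies monotone mechanisms from conditional distributions
\citep{Matzkin2003,Lu2020,NasrEsfahany2023}. The shorter one uses the older principle that a quantity is
identified when all models compatible with the data agree on it \citep{Koopmans1949,Pearl2009}. Dadgostari and
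Nazemi state this principle themselves, in their Proposition~17 and Theorem~42 and in a companion paper
\citep{DN2026games}, and they use it for partial factual information. Our observation is that it also settles
the full-factual case.

\paragraph{Main results.}
First, we prove all clauses of the validation theorem without an auxiliary lemma (Theorem~\ref{thm:main}). The
central implication uses neither monotonicity, nor the form of the selection rule, nor residual invariance.

Second, we examine the omitted steps. Proposition~\ref{prop:loop} gives a sufficient design that does not
identify the kernels. For designs that do identify them, Lemma~\ref{lem:rank} proves counterfactual agreement
under a continuity condition, and Proposition~\ref{prop:jump} shows that this condition cannot be dropped.

\paragraph{Scope.}
The central implication is short because its hypothesis is strong: it already requires the design to determine
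the query. The simplification consists in removing unnecessary steps, and we claim no new identification
technique. The transport, impossibility, and finite-sample results of \citet{DN2026twins} are not treated.

\paragraph{Organization.}
Section~\ref{sec:model} fixes the definitions. Section~\ref{sec:main} states and proves the theorem, and
Section~\ref{sec:kernels} studies the route through kernels. Section~\ref{sec:discussion} discusses earlier work
and limitations. The examples and the rank argument are in the appendices.

\section{Models, queries, and experimental evidence}\label{sec:model}
The definitions in this section follow \citet{DN2026twins}.

\subsection{Mechanisms and equilibria}
A model has finitely many equations $V_i=f_i(V_{\pa(i)},U_i)$ on a directed graph that may contain cycles. The
mechanisms are Borel and may ignore a listed parent. The noises are independent, and the distribution function
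$F_i$ of $U_i$ is continuous and strictly increasing on an open interval carrying its law. The \emph{ranks}
$\tau_i=F_i(U_i)$ are therefore independent and uniform on $(0,1)$. Strongly connected components are solved in
order, with a rule $\Sel$ choosing one solution in each. All regimes under consideration are well posed. The two
structural conditions are:
\begin{enumerate}[leftmargin=3em,itemsep=0pt]
\item[(T1)] $f_i(p,\cdot)$ is strictly increasing for every $i$ and every parent value $p$;
\item[(T3)] on each component, $\Sel$ is a measurable function of its ranks and its solution set.
\end{enumerate}
Let $\Theta$ be the declared class of such models, with common graph and selection rule. It contains the
reference system $\cS$, and a \emph{twin} is any $\cT\in\Theta$.

A linear model has $V=BV+c+U$ with spectral radius $\rho(B)<1$, and is observed through $X=HV$ with $H$ of full
column rank. Its \emph{structure} is $(B,c,H)$. In our examples $V$ is observed directly.

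\subsection{Full and partial factual information}
Given a factual state $v$, the query $\chi(\theta;v,I)$ recovers the noise of model $\theta$, solves the system
modified by the intervention $I$, and reads an outcome $Y$ from the solution $V^I$. Any intervention seed is held
at a common value.

A partial factual is a standard-Borel variable $W$ whose law $\mu$ is fixed by the evidence. Let
$\Lambda_w^\theta$ be the conditional law of the exogenous inputs given $W=w$, and let $S_I^\theta$ map these
inputs to the post-intervention outcome. The query is then the kernel
$K_I^\theta(w,\cdot)=(S_I^\theta)_\#\Lambda_w^\theta$, considered up to $\mu$-null sets.

In the linear class an intervention has the form
\[
 V^I=B^IV^I+c^I+E^IU+\xi .
\]
Here $B^I,c^I,E^I$ are determined by $I$ and the structure, $\Id-B^I$ is invertible, and the optional seed $\xi$
is independent of $U$ with a prescribed law. This includes clamps, shifts, rescalings, row replacements, their
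randomized versions, and the null intervention.

\subsection{Tests and sufficient designs}
A design $\cD$ lists the retained regimes, observational and staged. Write $\mathcal L_\cD(\theta)$ for the
indexed family of observed laws in these regimes. A twin \emph{passes} if
$\mathcal L_\cD(\cT)=\mathcal L_\cD(\cS)$. This is the distributional test (C-a), as it is used in the first step
of the original proof. A twin is \emph{moment-matched} if the means and covariances of these laws agree.
Statements about moments presuppose finite variances. The original theorem also assumes a test (C-b) of
residual invariance across regimes, which we do not need.

\begin{definition}[Fibre and design sufficiency]\label{def:fibre}
Put
\[
 \cF=\{\theta\in\Theta:\mathcal L_\cD(\theta)=\mathcal L_\cD(\cS)\},\qquad
 \Delta_\chi(\cD)=\sup_{\theta,\theta'\in\cF}\|\chi(\theta)-\chi(\theta')\|_{\mathsf Q}.
\]
Here $\chi(\theta)$ is a scalar or vector query value, or the function $\chi(\theta;\cdot,I)$ modulo factual
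null sets, and $\|\cdot\|_{\mathsf Q}$ is the declared norm. The design is \emph{sufficient} if
$\Delta_\chi(\cD)=0$.
\end{definition}

\begin{definition}[Conditions on the fibre]\label{def:conditions}
Condition (T2) says that any two members of $\cF$ have the same kernel $K_I^\theta$, $\mu$-almost everywhere.
Condition (T4) requires this for any two members with the same \emph{response object}. That object consists of
the response laws together with the labels, operators, doses, and units fixed by $\cD$. For a full factual, the
kernel in (T4) is the point mass at the query value.

Suppose $\Theta$ is finite-dimensional and $\cS$ has parameter $\theta_0$. The design is an \emph{affine block
cover} if, for matrices $\Gamma,Q,M$,
\[
 \chi(\theta)=\chi_0+\Gamma\theta,\qquad \cF=(\theta_0+Q\ker M)\cap\Theta,\qquad
 \operatorname{row}(\Gamma Q)\subseteq\operatorname{row}(M).
\]
It is a \emph{first-order design} if $\chi$ has zero derivative at $\theta_0$ along every $C^1$ curve in $\cF$
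through $\theta_0$.
\end{definition}

\section{Validation directly from the design}\label{sec:main}
We divide Theorem~5 of \citet{DN2026twins} into numbered clauses. Its assertions of necessity concern guarantees
for all accepted twins, since the particular twin $\cT=\cS$ is always correct.

\begin{theorem}[The validation theorem]\label{thm:main}\leavevmode
\begin{enumerate}[label=\textup{(\roman*)},leftmargin=2.2em]
\item \textbf{Full factuals.} If $\Delta_\chi(\cD)=0$ and $\cT$ passes, then $\chi(\cT;v,I)=\chi(\cS;v,I)$
almost everywhere. Every (T4) design and every affine block cover has $\Delta_\chi(\cD)=0$.

\item \textbf{Partial factuals.} Every passing twin has $K_I^\cT=K_I^\cS$, $\mu$-almost everywhere, if and only
if (T2) holds. Identification of the pair $(\Lambda^\theta,S_I^\theta)$ implies (T2).

\item \textbf{Identified linear structure.} Suppose the models are linear with a common structure.
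\begin{enumerate}[label=\textup{(\alph*)},itemsep=0pt]
\item Given the full factual state, every twin returns the correct $V^I$, and hence every function of
$(V,V^I)$, whatever its noise laws.
\item A moment-matched twin has the correct interventional means and covariances, and hence the correct value
of every query that factors through them.
\item A twin has all interventional laws correct if and only if it has the noise laws of $\cS$. This holds for
a moment-matched twin when the declared noise family is determined by mean and variance. It also holds when the
twin's residual ranks $F_i^\cT\bigl((V-BV-c)_i\bigr)$ are uniform under $\cS$.
\item If every moment-matched twin has the correct partial-factual kernel, then (T2) holds.
\end{enumerate}

\item \textbf{Limits.}
\begin{enumerate}[label=\textup{(\alph*)},itemsep=0pt]
\item A first-order design need not be sufficient.
\item Product factorization of $\Lambda_w^\theta$ over a finite partition gives conditional independence of the
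blocks, but does not imply (T2).
\item (T2) does not imply identification of $(\Lambda^\theta,S_I^\theta)$.
\item Even with known linear structure, moment matching under every additive shift does not determine the
noise law.
\item A nonlinear moment-matched twin can have the wrong interventional mean, the wrong interventional kernel,
and the wrong full-factual query.
\end{enumerate}
\end{enumerate}
\end{theorem}

\noindent\emph{Proof.} (i) The passing twins are exactly the members of $\cF$, and $\cS$ is one of them.
Therefore
\begin{equation}\label{eq:core}
 \|\chi(\cT)-\chi(\cS)\|_{\mathsf Q}\le\Delta_\chi(\cD)=0 .
\end{equation}
If sufficiency is assumed separately at almost every $v$, apply \eqref{eq:core} at each such $v$. The response
object is constant on $\cF$, so under (T4) the query is constant as well. For an affine block cover,
$\Gamma Q=LM$ for some matrix $L$, so $\Gamma Q$ vanishes on $\ker M$ and $\chi$ is constant on $\cF$.

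(ii) Since $\cS\in\cF$, all members of $\cF$ agree with $\cS$ exactly when they agree with one another. Equal
pairs $(\Lambda^\theta,S_I^\theta)$ have equal pushforwards.

(iii) A left inverse of $H$ recovers $V$ from $X$, and
\begin{equation}\label{eq:affine}
 U=(\Id-B)V-c,\qquad V^I=(\Id-B^I)^{-1}(c^I+E^IU+\xi).
\end{equation}
These two affine maps are the same in $\cS$ and $\cT$. Composing them gives (a). Affine maps preserve equality
of means and covariances, so a moment-matched twin has the correct first two moments of $U$ and of $V^I$. This
gives (b).

For (c), the second map sends equal noise laws to equal interventional laws, and the first recovers the noise
law from the null intervention. By independence it suffices to compare the marginals of $U$. In a
moment-determined family they agree because their first two moments do. In the residual-rank case,
$F_i^\cT(U_i^\cS)$ is uniform, and applying $(F_i^\cT)^{-1}$ shows that $U_i^\cS$ has distribution function
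$F_i^\cT$. Part (d) follows from (ii), since every passing twin is moment-matched.

(iv) See the four examples in Appendix~\ref{app:examples}. \hfill$\square$

\paragraph{Interpretation.}
Inequality~\eqref{eq:core} holds in any class of models on which the query is defined. Structural assumptions
such as (T1) and (T3) matter because they shrink the fibre and can thereby make a design sufficient. Once
sufficiency is assumed, they have no further role.

\section{Why the route through kernels can fail}\label{sec:kernels}
This section is not needed for Theorem~\ref{thm:main}. It concerns the two intermediate steps of the original
proof. The \emph{interventional kernel} of node $i$ is
\[
 G_i(z\mid p)=P\bigl(V_i\le z\mid\doop(V_{\pa(i)}=p)\bigr)=P\bigl(f_i(p,U_i)\le z\bigr).
\]

\begin{proposition}[A sufficient design need not identify the kernels]\label{prop:loop}
There is a class of stable linear Gaussian models, with a full-factual query and a sufficient design, whose
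fibre contains two models with different interventional kernels of the outcome node at every parent value.
\end{proposition}
\noindent\emph{Proof.} See Appendix~\ref{app:examples}. \hfill$\square$

\medskip
Some designs do identify the kernels, and one may wish to start from that hypothesis instead. Put
$g_i(p,t)=f_i(p,F_i^{-1}(t))$ for $0<t<1$. Two models \emph{share the intervention} $I$ if their modified
equations are
\[
 x_i=a_i\bigl(x,\tau_i,g_i(x_{\pa(i)},\tau_i)\bigr)
\]
with the same Borel functions $a_i$. Node $i$ is clamped if $a_i$ is constant. In the post-intervention graph,
the parents of $i$ are the coordinates entering this equation, including $\pa(i)$ whenever $g_i$ is used. Let $A$
consist of the outcome nodes and their ancestors in that graph.

\begin{lemma}[Counterfactual agreement from kernels]\label{lem:rank}
Let $\cS,\cT\in\Theta$ share $I$ and the kernels $G_i$ of all unclamped nodes of $A$. Suppose that, in both
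models, $f_i(p,\cdot)$ is left-continuous for every $p$ whenever $i\in A$ lies on a post-intervention cycle. Then
$\chi(\cS;v,I)=\chi(\cT;v,I)$ almost everywhere under either factual law.
\end{lemma}
\noindent\emph{Proof.} See Appendix~\ref{app:ranks}. \hfill$\square$

\begin{proposition}[Jumps matter under feedback]\label{prop:jump}
There are two uniquely solvable models satisfying (T1), with the same factual law and the same kernels $G_i$ at
all parent values, whose counterfactuals under one hard intervention differ by $1$ for every unit.
\end{proposition}
\noindent\emph{Proof.} See Appendix~\ref{app:ranks}. \hfill$\square$

\paragraph{Interpretation.}
A kernel determines an increasing mechanism except at its jumps. Off a cycle, the noise is independent of the
parents and misses those jumps almost surely. On a cycle, the parents can place a jump exactly at the realized
noise. Lemma~4 of \citet{DN2026twins} thus needs a continuity convention, which its proof uses implicitly when
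it equates each mechanism with a quantile function. Their validation theorem holds without one.

\section{Discussion and limitations}\label{sec:discussion}
\paragraph{Relation to earlier arguments.}
The statement of Theorem~\ref{thm:main}, the argument for part~(ii), the row-space criterion, the polynomial
$y+x^2$, and the Gaussian--exponential pair are due to \citet{DN2026twins}. Display~\eqref{eq:affine} makes their
verbal argument for linear models explicit. It is the standard abduction calculation \citep{Pearl2009}, and
\citet{Saha2025} carry it out for a two-node cycle. Proposition~\ref{prop:loop} combines the familiar rotation
ambiguity of Gaussian loops, also used by \citet{DN2026twins,DN2026games}, with the classical fact that a reduced
form can be identified when the structural equations are not.

Lemma~\ref{lem:rank} is the known rank argument \citep{Matzkin2003,Lu2020,NasrEsfahany2023}, in the equilibrium
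form of \citet{DN2026twins}, with its exceptional sets tracked. \citet{Bongers2021} stress that the order of
``for all states'' and ``for almost every noise'' matters in cyclic models. Proposition~\ref{prop:jump} shows
that it still matters under strict monotonicity.

\paragraph{What remains to be checked in an application.}
Theorem~\ref{thm:main} is a population statement, and it does not decide whether a given design is sufficient.
The affine criterion and Lemma~\ref{lem:rank} are two ways to verify sufficiency. The example behind
Proposition~\ref{prop:jump} is deliberately irregular and does not affect models that are continuous in their
noise.

\section{Conclusion}
A passing twin lies in the fibre of the reference system, and a sufficient design makes the query constant on
that fibre. These two facts validate the twin. Recovering the mechanisms is unnecessary, and the hypotheses of
the theorem do not always permit it.

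\appendix
\section{Technical arguments for the limiting examples}\label{app:examples}
Throughout, the $Z_i$ are independent standard Gaussian variables with distribution function $\Phi$.

\paragraph{Theorem~\ref{thm:main}(iv)(a) and (b).}
For $(x,y)\in\mathbb R^2$, let
\[
 V_1=\Phi(Z_1),\qquad V_2=y+x^2\max(V_1-1,0)+Z_2 .
\]
Take the reference parameter $(0,0)$, the observational design, $I=\doop(V_1=2)$, and $Y=V_2$. Since $V_1<1$ in
the observational regime, the fibre is $\{y=0\}$. The interventional mean is $y+x^2$, and the full-factual query
is $v_2+x^2$. Along the fibre, each has zero derivative at the origin and is nonconstant. This proves (a).

The first assertion of (b) is the definition of conditional independence. For the second, take $W=V_1$. Then
$\Lambda_w=\delta_{\Phi^{-1}(w)}\otimes N(0,1)$ is a product, but $K_I(w,\cdot)=N(x^2,1)$ varies over the fibre.

\paragraph{Theorem~\ref{thm:main}(iv)(c) and Proposition~\ref{prop:loop}.}
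Let $\Theta$ consist of the stable linear Gaussian models in which node $0$ is a root, $\pa(1)=\{0,2\}$, and
$\pa(2)=\{0,1\}$. Take the observational design, $I=\doop(V_0=x)$, and $Y=V_1$. Solving the loop gives
$V_1=\beta V_0+N$, where $N$ is a function of $(U_1,U_2)$. Hence
\[
 \chi(\theta;v,I)=v_1+\beta(x-v_0),\qquad
 \beta=\operatorname{Cov}(V_0,V_1)/\operatorname{Var}(V_0).
\]
The observational law determines this query, so the design is sufficient. It also determines the joint law of
$(V_0,V_1^I)$, so (T2) holds for $W=V_0$.

For $0<a<1$, put $s=\sqrt{1+a^2}$ and consider the model
\[
 V_0=Z_0,\qquad V_1=V_0+a(V_2-V_0)+sZ_1,\qquad V_2=V_0-a(V_1-V_0)+sZ_2 .
\]
Its spectral radius is $a$, and its solution satisfies
\[
 V_1-V_0=(Z_1+aZ_2)/s,\qquad V_2-V_0=(Z_2-aZ_1)/s .
\]
This pair is a rotation of $(Z_1,Z_2)$, so all values of $a$ give the same observational law. Take any of these
models as $\cS$. The solution map $V_1^I=x+(Z_1+aZ_2)/s$ depends on $a$, even as a function of the ranks, which
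proves (iv)(c). The kernel of node $1$ has variance $1+a^2$ at every parent value, which proves
Proposition~\ref{prop:loop}.

Adding clamps or shifts of node $0$ to the design changes neither conclusion. The residuals of nodes $1$ and $2$
are functions of the displayed pair, so their laws are also invariant across those regimes.

\paragraph{Theorem~\ref{thm:main}(iv)(d).}
Let $V=U$, with $U\sim N(0,1)$ in $\cS$ and $U\sim\mathrm{Exp}(1)-1$ in $\cT$. After a shift by $b$, both models
have mean $b$ and variance $1$. The probabilities of $U>2$ are $1-\Phi(2)\approx0.023$ and $e^{-3}\approx0.050$.

\paragraph{Theorem~\ref{thm:main}(iv)(e).}
Fix any finite design of clamps and additive shifts, and consider
\[
 V_1=Z_1,\qquad V_2=h(V_1)+\sigma(V_1)Z_2,\qquad \sigma=\sqrt{1-h^2},\quad |h|<1 .
\]
Let $\cS$ have $h=0$. Requiring $E[h(V_1)]=E[V_1h(V_1)]=0$ in each regime imposes finitely many linear conditions
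on the infinite-dimensional space of bounded continuous functions. Let $\cT$ use a nonzero solution $h$, scaled
so that $|h|<1$. When node $2$ is untouched, both models have $E[V_2]=E[V_1V_2]=0$ and $E[V_2^2]=1$. Shifting or
clamping node $2$ changes these moments identically. Thus $\cT$ is moment-matched.

Choose $x$ with $h(x)\ne0$. Under $\doop(V_1=x)$ the means of $V_2$ are $0$ and $h(x)$, so the kernels differ as
well. The full-factual predictions are
\[
 v_2\qquad\text{and}\qquad h(x)+\frac{\sigma(x)}{\sigma(v_1)}\bigl(v_2-h(v_1)\bigr).
\]
Whenever $h(v_1)\ne h(x)$, these are distinct affine functions of $v_2$ and agree at no more than one point. That
event has positive probability because $E[h(Z_1)]=0\ne h(x)$.

\section{Technical arguments for ranks under feedback}\label{app:ranks}
\paragraph{Lemma~\ref{lem:rank}.}
Fix an unclamped $i\in A$ and a parent value $p$. Write $g$ and $\tilde g$ for $g_i(p,\cdot)$ in the two models.
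Strict monotonicity gives
\[
 G_i\bigl(g(t)\mid p\bigr)=t=G_i\bigl(\tilde g(t)\mid p\bigr),\qquad 0<t<1 .
\]
Both models therefore recover the rank by the same formula, $\tau_i=G_i(v_i\mid v_{\pa(i)})$. As in
\citet{DN2026twins}, we take this formula as the definition of abduction. Since $G_i(\cdot\mid p)$ is
nondecreasing, the display also gives $g(s)<\tilde g(t)$ and $\tilde g(s)<g(t)$ for $s<t$. Letting $s\uparrow t$
shows that $g(t)=\tilde g(t)$ wherever both functions are left-continuous. This holds for every $t$ if $i$ lies
on a post-intervention cycle, and for all but countably many $t$ otherwise.

Under either factual law, the recovered ranks are independent and uniform. Solve both modified systems on $A$
with these ranks, one component at a time, and suppose that the earlier components agree almost surely. On a
cyclic component the equations are identical, so the solution sets agree and (T3) selects the same solution. Any
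other component is a single node $i$, and there is nothing to prove unless its equation uses $g_i$. In that case
its parent value is a function of the ranks of earlier components and is independent of $\tau_i$. Conditionally
on that value, $\tau_i$ almost surely avoids the countable exceptional set. Induction gives almost sure agreement
on $A$, which contains the outcome.

\paragraph{Proposition~\ref{prop:jump}.}
Use decimal expansions that do not end in repeating nines, and write $\{p\}$ for the fractional part of $p$. For
$s,t\in[0,1)$, let $s\star t=0.s_1t_1s_2t_2\ldots$ interleave their digits. Let $\varphi(p)$ be the number formed
from the digits of $\{p\}$ in odd positions. These maps are Borel and satisfy $\varphi(s\star t)=s$. Moreover,
$s\star t$ is strictly increasing in $t$, because such expansions are ordered lexicographically. Define $\cS$ by
\[
 V_0=\tau_0,\qquad V_1=\tau_1+\mathbf 1[\tau_1>\varphi(V_2)],\qquad V_2=\{V_1\}\star\tau_2 .
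\]
Define $\cT$ by the same equations, except that $>$ is replaced by $\ge$ whenever $V_0>1$. Both models use the
graph $0\to1\rightleftarrows2$ and satisfy (T1). At each parent value their mechanisms differ for at most one
rank, so all kernels $G_i$ agree.

Every solution has $\{V_1\}=\tau_1$, hence $V_2=\tau_1\star\tau_2$ and $\varphi(V_2)=\tau_1$. Thus
$V_1=\tau_1$ under the strict inequality and $V_1=\tau_1+1$ under the weak one, and in each case these values do
solve the equations. The solution is unique, so (T3) holds trivially. Factually $V_0<1$, and the two models
produce the same state. Under $I=\doop(V_0=2)$ with $Y=V_1$, they give
\[
 \chi(\cS;v,I)=v_1,\qquad \chi(\cT;v,I)=v_1+1 .
\]

\small
\begin{thebibliography}{9}
\bibitem[Bongers et~al.(2021)]{Bongers2021}
S.~Bongers, P.~Forr\'e, J.~Peters, and J.~M. Mooij.
Foundations of structural causal models with cycles and latent variables.
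\emph{Annals of Statistics}, 49(5):2885--2915, 2021.

\bibitem[Dadgostari and Nazemi(2026a)]{DN2026twins}
F.~Dadgostari and N.~Nazemi.
Equilibrium causal digital twins: Validation, transport, and identification limits.
arXiv:2607.21667, 2026.

\bibitem[Dadgostari and Nazemi(2026b)]{DN2026games}
F.~Dadgostari and N.~Nazemi.
Equilibrium causal games: Separation, identification, and the identifiability of cyclic latent states.
arXiv:2607.19531, 2026.

\bibitem[Koopmans(1949)]{Koopmans1949}
T.~C. Koopmans.
Identification problems in economic model construction.
\emph{Econometrica}, 17(2):125--144, 1949.

\bibitem[Lu et~al.(2020)]{Lu2020}
C.~Lu, B.~Huang, K.~Wang, J.~M. Hern\'andez-Lobato, K.~Zhang, and B.~Sch\"olkopf.
Sample-efficient reinforcement learning via counterfactual-based data augmentation.
arXiv:2012.09092, 2020.

\bibitem[Matzkin(2003)]{Matzkin2003}
R.~L. Matzkin.
Nonparametric estimation of nonadditive random functions.
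\emph{Econometrica}, 71(5):1339--1375, 2003.

\bibitem[Nasr-Esfahany et~al.(2023)]{NasrEsfahany2023}
A.~Nasr-Esfahany, M.~Alizadeh, and D.~Shah.
Counterfactual identifiability of bijective causal models.
In \emph{International Conference on Machine Learning}, 2023. arXiv:2302.02228.

\bibitem[Pearl(2009)]{Pearl2009}
J.~Pearl.
\emph{Causality: Models, Reasoning, and Inference}.
Cambridge University Press, second edition, 2009.

\bibitem[Saha et~al.(2025)]{Saha2025}
S.~Saha, D.~V. Rathore, and U.~Garain.
Cyclic counterfactuals under shift--scale interventions.
arXiv:2510.25005, 2025.
\end{thebibliography}
\end{document}
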